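\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\one}{\mathbf 1}

\begin{document}
\sloppy

\title{On the Set of Server Speeds that Stabilise\\ an Adaptive Polling System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the three-queue polling system of Chernova, Foss and Kim, the server skips queue 2 for one cycle whenever it has found that queue empty. We ask at which speeds of the server this system is stable under limited service. Suppose that the service limit at queue 2 is at least two, that the walking times are constant and skipping saves time, and that the service time is a small constant. We show that, for suitable Poisson inputs to queues 1 and 3, there is an interval $I$ with the following property. For every open set $G\subset I$, some renewal input to queue 2 makes the system stable exactly on the union of $G$ and a half-line to the right of $I$. Thus stability may be gained and lost infinitely often as the server gets faster. The interarrival distributions that correspond to different sets $G$ can be chosen with the same moments of all orders.
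\end{abstract}

\section{Introduction}\label{s1}

The stability conditions for a classical cyclic polling system are linear inequalities in the mean service and walking times; see Fricker and Ja\"{\i}bi (1994). Such a system therefore has a critical server speed, above which it is stable and below which it is not.

Chernova, Foss and Kim (2012) studied a system with three queues in which the server, having found queue 2 empty, takes a short cut past it in the next cycle. For limited service they gave conditions for stability and for instability. These match when the limit $l_2$ at queue 2 equals one, and may leave a gap otherwise. From simulations, they conjectured that no finite number of moments determines the stability region. Chernova, Foss and Kim (2013) proved such a statement for a different model, with two queues, whose stability condition involves one exponential moment. Dependence on more than the means had been shown for a multiclass network by Dai et al.\ (2004).

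In this paper we keep the distributions fixed and accelerate the server, in service and in walking alike. Is there still a critical speed? If not, what can the set of stabilising speeds look like? After a change of time, this is a question about the intersection of the stability region with a ray in the space of arrival rates.

For networks, stability is known not to be monotone in general. Dumas (1997) found a priority network with non-monotone stability conditions. Baron et al.\ (2009) showed that a faster link can destabilise a network with small buffers. The closest example that we know is due to Feige (1999): a packet routing network that is stable at low and at high injection rates and unstable in between (see also Bradley (2014), Appendix D). In the positive direction, Leahu and Mandjes (2016) proved that the stability region is star-shaped for a class of Markovian networks.

We show that, with one server and three queues, the stabilising speeds can form an \emph{arbitrary} open subset of an interval, followed by a half-line. This holds for every $l_2\ge2$ and all constant walking times for which the short cut saves time. We need the service time to be a small constant, and we choose the inputs. Only the interarrival distribution at queue 2 varies with the open set, and all its moments stay fixed. In particular, the moment conjecture holds for the original three-queue model, and even the full sequence of moments does not decide stability. We are not aware of an earlier published queueing example with infinitely many changes of stability along a ray.

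The mechanism is a resonance. If the arrivals to queue 2 are nearly periodic, the server may lock into a rhythm in which it often collects two customers at once. It then finds the queue empty more often and takes more short cuts. A faster server may lose this rhythm, so the capacity left for queues 1 and 3 has a local maximum as a function of the speed. We then show that the curvature of this function responds to the value of the interarrival density at a single point. This lets us reshape the maximum at will.

Section \ref{s2} contains the model and the results. In Section \ref{s3} we obtain a stability criterion from fluid limits. The main theorem is proved in Section \ref{s4}. Section \ref{s5} gives an explicit example, a bound on the size of the effect, and some open questions.

\section{Model description and main results}\label{s2}

One server attends queues 1, 2 and 3. A visit to queue $k$ ends when $l_k$ customers have been served or the queue is empty. A \emph{standard} cycle is $1\to2\to3\to1$, and a \emph{reduced} cycle is $1\to3\to1$. A cycle is reduced if and only if the previous cycle was standard and the server found queue 2 empty in it. Let $\zeta$ and $\zeta^*$ be the total walking times in a standard and in a reduced cycle. We assume that
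\[
\beta:=(\zeta-\zeta^*)/2>0 .
\]

\noindent{\bf Stochastic assumptions.} The four walking times are positive constants, and all service times equal a constant $\sigma>0$. The three inputs are independent. Those to queues $k=1,3$ are Poisson with rates $\lambda_k=\alpha l_k$. The input to queue 2 is a renewal process of rate $\lambda_2>0$. Its interarrival time $\tau$ has a continuous density $f$ that is positive for all large arguments. These assumptions are a special case of those of Chernova et al.\ (2012).

\medskip
\noindent{\bf Speed and stability.} At \emph{speed} $\theta>0$, every service and walking time is divided by $\theta$. The queue lengths $Q(t)=(Q_1(t),Q_2(t),Q_3(t))$, the residual times and the state of the server form a Markov process. The system is \emph{stable} if this process is positive Harris recurrent, and \emph{transient} if $|Q(t)|\to\infty$ a.s.

\begin{theorem}\label{main}
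Fix $l_1,l_3\ge1$, $l_2\ge2$ and constant walking times with $\zeta>\zeta^*$. For every sufficiently small $\sigma>0$ there exist $\alpha>0$, a non-empty bounded open interval $I\subset(0,\infty)$ and finite numbers $\mu_1,\mu_2,\dots$ with the following property.

For any disjoint open sets $G,G'\subset I$ there are a density $f$ as above, with $\int t^nf(t)\,dt=\mu_n$ for all $n\ge1$, and a number $\theta_+>\sup I$ such that:
\begin{enumerate}
\item[(a)] the system is stable at speed $\theta$ if and only if $\theta\in G\cup(\theta_+,\infty)$;
\item[(b)] it is transient for $\theta\in G'$;
\item[(c)] for $\theta\in I\setminus(G\cup G')$ it is unstable, but $Q(t)/t\to0$ a.s.
\end{enumerate}
\end{theorem}

Particular choices of $G$ and $G'$ give the following.

\begin{corollary}
In the setting of Theorem \ref{main}, each of the following occurs for some interarrival density with moments $\mu_1,\mu_2,\dots$:
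\begin{enumerate}
\item[(i)] the system is stable at all speeds in $I$;
\item[(ii)] it is transient at all speeds in $I$;
\item[(iii)] it alternates between stability and transience along an infinite increasing sequence of speeds;
\item[(iv)] the unstable speeds in $I$ form any prescribed Cantor set in $I$.
\end{enumerate}
\end{corollary}

We shall use Theorems 1 and 2 of Chernova et al.\ (2012). They allow general renewal inputs, with unbounded and spread-out interarrival times, and general i.i.d.\ service and walking times. In that generality $\zeta$ and $\zeta^*$ denote means. Let $\rho_0$ be the total traffic intensity at unit speed, $\alpha_k=\lambda_k/l_k$, and $r_k=\rho_0+\alpha_k(\zeta+\zeta^*)/2$. The system is stable at speed $\theta$ if
\begin{equation}\label{suff}
\theta>\rho_0+\alpha_2\zeta\quad\text{and}\quad\theta>r_k+\beta\min(\lambda_2,\alpha_k),\quad k=1,3,
\end{equation}
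and only if
\begin{equation}\label{nec}
\theta>\rho_0+\alpha_2\zeta\quad\text{and}\quad\theta>r_k+\beta\alpha_2,\quad k=1,3.
\end{equation}

\section{The fluid model and a stability criterion}\label{s3}

In this section and the next, $l_2\ge2$ and we use the server's clock: service and walking times keep their original values, and interarrival times are multiplied by $\theta$. Queue 2 is served in order of arrival. The letter $C$ denotes constants that may change from line to line.

\subsection{An auxiliary Markov chain}

We say that a visit to queue $k\in\{1,3\}$ offers $l_k$ \emph{slots}, one for each possible service. If all slots are used, the server stays away from queue 2 for time $a$ after a non-empty visit and for time $b$ after an empty one, where
\[
a=\zeta+(l_1+l_3)\sigma,\qquad b=\zeta+\zeta^*+2(l_1+l_3)\sigma .
\]
Note that $a<b<2a$ and $a-b/2=\beta$. We suppose that $a+\sigma<b$, fix $t_0\in(a+\sigma,b)$, and put $\theta_-=(b/2+\sigma)/t_0$. Then
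\begin{equation}\label{thm}
\theta_->1/2,\qquad \theta_-+\beta/t_0=(a+\sigma)/t_0<1 .
\end{equation}
Let $\mathcal D_M$ be the class of continuous probability densities that vanish on $(-\infty,t_0]$, satisfy $t^4f(t)\le M$, and are at least $1/M$ on $[b,10b]$. Put $\mathcal D=\bigcup_M\mathcal D_M$. Throughout this section $f\in\mathcal D$ and $\theta\ge\theta_-$, so that
\[
X:=\theta\tau-\sigma>b/2\quad\text{a.s.}
\]

Let $v_0=0$ and $v_j=a+(j-1)b$ for $j\ge1$. For $z>-b$ put
\[
\psi(z)=\min\{v_j-z:\ v_j\ge z\}.
\]
With i.i.d.\ copies $X_n$ of $X$, define a Markov chain on $[0,b]$ by
\begin{equation}\label{chain}
W_{n+1}=\psi(X_n-W_n).
\end{equation}
It describes the waiting times at queue 2 when all slots are used. We call step $n$ a \emph{joining step} if $W_n\ge X_n$. In that case customer $n+1$ is served in the same visit as customer $n$.

Let $m_0$ be the density of $X$, let $b_1=a$, and let $b_j=b$ for $j\ne1$. The transition operator $P$ of the chain has the bounded density
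\begin{equation}\label{kernel}
K(w,w')=\sum_{j\ge0}m_0(v_j+w-w')\one\{w'<b_j\}.
\end{equation}
For $\theta\in[\theta_-,2]$, the term $j=4$ gives Doeblin's condition
\begin{equation}\label{doeblin}
K(w,w')\ge\tfrac12\min_{[b,10b]}f,\qquad 0\le w\le b,\quad 0\le w'<b .
\end{equation}
So the chain has a unique stationary density $p$. Let $d=d(\theta)$ be the stationary probability of a joining step. There is a unique continuous $h$ with $\int_0^bh=0$ that solves Poisson's equation
\begin{equation}\label{poisson}
h(w)+d=\E H(X-w),\qquad H(z):=\one\{z\le0\}+h(\psi(z)).
\end{equation}
For $\theta\ge2$ we have $X>b$, and (\ref{poisson}) holds with $d=0$ and $h=0$. In all cases, by (\ref{doeblin}),
\begin{equation}\label{Hbound}
\|H\|_\infty\le1+\frac{2}{b\min_{[b,10b]}f}.
\end{equation}

We shall compare the two quantities
\begin{equation}\label{Psi}
\Psi(\theta)=\theta+\lambda_2\beta\,d(\theta),\qquad \Theta=\alpha b/2+\lambda_2(\sigma+\beta).
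\end{equation}
Note that $\Psi$ does not depend on $\alpha$, and that $\Theta=r_1+\lambda_2\beta$. To control the effect of unused slots, let $\omega$ be the supremum over $x$ of the $L^1$ distance between the conditional densities of $X$ and of $X+\sigma$, given $X>x$. Put
\[
\gamma(\theta)=\frac{2(l_1+l_3)}{b}\bigl(\sigma+\beta\omega\|H\|_\infty\bigr).
\]

\subsection{Fluid limits}

For a state $\mathbf x$, let $|\mathbf x|$ be the sum of the queue lengths and residual times.

\begin{lemma}\label{two}
Started from $\mathbf x$, the server leaves queue 2 empty at some time before $C(1+|\mathbf x|)$. Every later visit to queue 2 serves at most two customers and leaves it empty, and all later waiting times there are at most $b$.
\end{lemma}

\begin{proof}
Until that time, apart from an initial period, every cycle is standard, serves $l_2$ customers at queue 2, and lasts at most $a+l_2\sigma$. On the other hand, $l_2$ interarrival times take at least $l_2(b/2+\sigma)\ge b+l_2\sigma$. Since $b>a$, the first claim follows.

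Once the server has left queue 2 empty, the next customer to arrive there waits at most $b$. The customer two places behind arrives more than $b+2\sigma$ later, which is too late for the same visit. As $l_2\ge2$, that visit again leaves the queue empty.
\end{proof}

Up to time $t$, let $N(t)$ be the number of cycles, $R(t)$ the number of non-empty visits to queue 2, and $U_k(t)$ the number of unused slots at queue $k$. Put $U=U_1+U_3$. A \emph{fluid limit} is a limit in distribution of $r^{-1}(Q,N,R,U_1,U_3)(rt)$ along a sequence $r\to\infty$, with initial states satisfying $|\mathbf x_r|\le r$. Its components, marked by bars, are Lipschitz continuous.

We consider only $t>s_0:=C\limsup|\mathbf x_r|/r$, where $C$ is so large that the initial residual times have expired and Lemma \ref{two} applies. For a fixed initial state, $s_0=0$ and limits may be taken along almost every sample path.

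\begin{lemma}\label{fluid}
Every fluid limit satisfies a.s., for almost all $t>s_0$ and for $k=1,3$,
\begin{align}
&\bar Q_2=0,\qquad \bar Q_k'=l_k(\alpha/\theta-\bar N')+\bar U_k',\label{f1}\\
&\bar U_k'\ge0,\qquad \bar U_k'=0\ \text{ if }\ \bar Q_k>0,\label{f2}\\
&\tfrac b2\bar N'+\beta\bar R'+\sigma\lambda_2/\theta-\sigma\bar U'=1,\label{f3}\\
&|\bar R'-(1-d)\lambda_2/\theta|\le\omega\|H\|_\infty\bar U'.\label{f4}
\end{align}
\end{lemma}

\begin{proof}
Relations (\ref{f1}) and (\ref{f2}) follow from Lemma \ref{two}, the law of large numbers, and the fact that a slot is unused only if its queue is empty. The number of empty visits to queue 2 is $(N-R)/2+O(1)$. Up to initial terms, the time spent away from queue 2 is therefore $aR+b(N-R)/2-\sigma U$. This gives (\ref{f3}).

To prove (\ref{f4}), number the customers who arrive at queue 2 after the time in Lemma \ref{two}. In this proof $W_n$ is the actual waiting time of customer $n$, and $X_n+\sigma$ is the time between arrivals $n$ and $n+1$. Let $\mathcal F_n$ be generated by the initial state, the entire inputs to queues 1 and 3, and the input to queue 2 up to arrival $n$. Then $W_n$ is $\mathcal F_n$-measurable and $X_n$ is independent of $\mathcal F_n$.

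Count time from the departure of customer $n$. Customer $n+1$ arrives at time $Z_n=X_n-W_n$. If no further customer came to queue 2, the server would poll it at the times
\[
\tilde v_j=v_j-\sigma u_j,\qquad j\ge1,
\]
where $u_j$ is the number of slots left unused between times $0$ and $\tilde v_j$. Put $\tilde v_0=u_0=0$. The sequence $(u_j)$ is non-decreasing and $\mathcal F_n$-measurable.

Let $V_n$ be the number of unused slots between the services of customers $n$ and $n+1$. If $Z_n\le0$, then $V_n=0$ and $W_{n+1}=-Z_n$. If $\tilde v_{j-1}<Z_n\le\tilde v_j$, then $V_n=u_j$, $W_{n+1}=\tilde v_j-Z_n$ and $v_{j-1}<Z_n+\sigma V_n\le v_j$. In both cases
\[
\one\{Z_n\le0\}+h(W_{n+1})=H(Z_n+\sigma V_n).
\]
Also $\{V_n\ge i\}=\{Z_n>z_i\}$ for some $\mathcal F_n$-measurable $z_i\le\infty$. Hence
\[
H(Z_n+\sigma V_n)-H(Z_n)=\sum_{i\ge1}\one\{Z_n>z_i\}\bigl(H(Z_n+i\sigma)-H(Z_n+(i-1)\sigma)\bigr).
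\]
Given $\mathcal F_n$, the mean of the $i$th term is at most $\omega\|H\|_\infty\Pb(V_n\ge i\mid\mathcal F_n)$ in absolute value. By (\ref{poisson}),
\[
\bigl|\E(\one\{Z_n\le0\}+h(W_{n+1})\mid\mathcal F_n)-h(W_n)-d\bigr|\le\omega\|H\|_\infty\E(V_n\mid\mathcal F_n).
\]
Sum this over the customers of a time interval, and replace the conditional means by the variables themselves. Since $V_n\le C(1+X_n)$, the errors are martingales whose increments have bounded second moments. They vanish under fluid scaling, in probability for any initial states and a.s.\ for a fixed one. The terms with $h$ telescope, and $R$ counts the indices with $Z_n>0$. This proves (\ref{f4}).
\end{proof}

We use two known facts, both applied to this model in Section 3 of Chernova et al.\ (2012).
\begin{enumerate}
\item[(F1)] If there is a constant $s_1$ such that every fluid limit has $\bar Q(t)=0$ a.s.\ for $t\ge s_1$, then the system is stable (Dai (1995)).
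\item[(F2)] In a stable system, the visits that find queue 1 empty have a positive long-run rate. The use of such a fact at criticality comes from Dai et al.\ (2007).
\end{enumerate}
The irreducibility behind these facts also holds with constant service and walking times. From a bounded set of states, three long interarrival times empty the system with probability bounded below. The server then moves periodically, and sampling at a uniformly distributed time shows that bounded sets are petite.

\begin{lemma}\label{crit}
Let $f\in\mathcal D$ be positive for large arguments, $\theta\ge\theta_-$ and $\gamma(\theta)<1$. The system is stable if $\Psi(\theta)>\Theta$ and transient if $\Psi(\theta)<\Theta$. If $\Psi(\theta)=\Theta$, it is unstable and $Q(t)/t\to0$ a.s.
\end{lemma}

\begin{proof}
Put $y=\bar N'-\alpha/\theta$ and $y_*=2(\Psi(\theta)-\Theta)/(b\theta)$. By (\ref{f3}) and (\ref{f4}),
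\[
|y-y_*|\le\gamma\,\bar U'/(l_1+l_3).
\]
For $k=1,3$ and almost all $t$, we have $\bar Q_k'=-l_ky$ if $\bar Q_k>0$, and $\bar U_k'=l_ky$ if $\bar Q_k=0$. So $y=y_*$ when both $\bar Q_1$ and $\bar Q_3$ are positive. Otherwise
\begin{equation}\label{bdry}
y\ge0,\qquad \bar U'\le(l_1+l_3)y,\qquad(1-\gamma)y\le y_*\le(1+\gamma)y .
\end{equation}
If $y_*>0$, then $y\ge y_*/2$ almost everywhere, and (F1) applies.

Now fix the initial state. If $y_*<0$, then (\ref{bdry}) is impossible. So $\bar Q_1(t)=l_1|y_*|t$ for every limit, and $Q_1(t)/t\to l_1|y_*|$ a.s. If $y_*=0$, then $y=0$ almost everywhere, so that $\bar U=0$ and $\bar Q=0$. Thus $Q(t)/t\to0$ and $U_1(t)/t\to0$ a.s., and (F2) rules out stability.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{s4}

We reduce the theorem to two propositions about the chain (\ref{chain}). The first produces a local maximum of $\Psi$, and the second reshapes it. We write $\Psi_*$ for the function $\Psi$ of a density $f_*$.

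\begin{proposition}\label{base}
There exist $t_0\in(\zeta,\zeta+\zeta^*)$, a constant $C_0$, and a smooth density $f_0$ that is positive exactly on $(t_0,\infty)$ and proportional to $\exp(-t^{1/5})$ for large $t$, such that the following holds. For every small $\sigma>0$ there are a smooth $f_*\in\mathcal D$ with all moments finite and points $\theta_-<\theta_0<\theta_1$ for which:
\begin{enumerate}
\item[(i)] $f_*\ge f_0/2$, and $\int_t^\infty|f_*'|\le C_0\int_t^\infty f_*$ for all $t$;
\item[(ii)] $\{\theta\ge\theta_-:\Psi_*(\theta)\ge\Psi_*(\theta_0)\}=\{\theta_0\}\cup[\theta_1,\infty)$;
\item[(iii)] $\Psi_*\in C^2$, $\Psi_*(\theta_0)\ge1$, $\Psi_*''(\theta_0)<0$, and $\Psi_*'>0$ on $[\theta_1,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{shape}
Let $\sigma$ and $f_*$ be as in Proposition \ref{base}, and let $\varepsilon>0$. There exist a number $\Theta$ with $|\Theta-\Psi_*(\theta_0)|<\varepsilon$ and an open interval $I\subset(\theta_-,2)$ containing $\theta_0$ with the following property. For any disjoint open $G,G'\subset I$ there are $f\in\mathcal D$ and $\theta_+>\sup I$ such that:
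\begin{enumerate}
\item[(i)] $f$ has the same moments as $f_*$, $f\ge f_*/2$, and $\int_t^\infty|f-f_*|\le\varepsilon\int_t^\infty f_*$ for all $t$;
\item[(ii)] $\{\theta\ge\theta_-:\Psi(\theta)>\Theta\}=G\cup(\theta_+,\infty)$ and $\{\theta\in I:\Psi(\theta)<\Theta\}=G'$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Let $f$ be given by Proposition \ref{shape}. Since $f\ge f_0/4$, (\ref{Hbound}) bounds $\|H\|_\infty$ by a constant that does not depend on $\theta$, on $\varepsilon$ or on the small parameter $\sigma$.

Under $f_*$, the conditional density of $\tau$ given $\tau>t$ is a function of total variation at most $2C_0$. A shift by $\sigma/\theta\le2\sigma$ therefore changes it by at most $4C_0\sigma$ in $L^1$. Passing from $f_*$ to $f$ changes it by at most $2\varepsilon$. Hence $\omega\le4C_0\sigma+4\varepsilon$. If $\sigma$ and $\varepsilon$ are small, then $\gamma(\theta)<1$ for all $\theta\ge\theta_-$.

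Take also $\varepsilon<1-(a+\sigma)/t_0$, so that $\Theta>(a+\sigma)/t_0$. As $\lambda_2<1/t_0$ and $\beta<a$, the second formula in (\ref{Psi}) determines a value $\alpha>0$, which does not depend on $G$ or $G'$. Lemma \ref{crit} now gives (a)--(c) for $\theta\ge\theta_-$. For $\theta<\theta_-$, (\ref{thm}) gives $\theta<\Theta-\lambda_2\beta=r_1$, and the system is unstable by (\ref{nec}).
\end{proof}

\subsection{Resonance}

At a joining step, $W_{n+1}=W_n-X_n$. At any other step,
\begin{equation}\label{rot}
W_{n+1}\equiv W_n+a-X_n\pmod b .
\end{equation}
For constant $X$ this is a double rotation in the sense of Suzuki et al.\ (2005). We need only elementary properties of it.

\begin{lemma}\label{res}
There exist $t_0$ and $f_0$ of the form described in Proposition \ref{base}, and $\theta'\in(1,2)$, such that $\Psi(\theta')<\Psi(1)$ for $f=f_0$ and all small $\sigma$.
\end{lemma}

\begin{proof}
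In this proof $a$ and $b$ denote their values at $\sigma=0$. Let $0<\epsilon<b-a$. We first bound $d$ in the limit where $\sigma\to0$ and $X\to b-\epsilon$ in probability. Consider a run of the chain during which $\sigma\le s$ and $|X_n-(b-\epsilon)|\le s$, with $s$ small.

\smallskip
(A) \emph{If $q(a+\epsilon)\equiv-3\epsilon/4\pmod b$ for an integer $q\ge1$, then $\liminf d\ge1/(2q+1)$.}

By (\ref{rot}), $q$ consecutive non-joining steps decrease $W$ by $3\epsilon/4+O(s)$ on the circle. When such a decrease takes $W$ across zero, the new value is at least $b-3\epsilon/4-O(s)$, and the next step is a joining step. From any starting point, a joining step thus occurs after boundedly many steps. After a joining step we have $W\le\epsilon+O(s)$, so two decreases suffice. Hence joining steps are at most $2q+1$ apart. Now $d$ is the expected fraction of joining steps in a stationary run of any fixed length. We pass to the limit and then let this length tend to infinity.

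\smallskip
(B) \emph{If $k(a+\epsilon)\notin[-2\epsilon,0]+b\mathbb Z$ for $k=1,\dots,\ell$, then $\limsup d\le1/\ell$.}

After a joining step $W\le\epsilon+O(s)$, and the next one requires $W\ge b-\epsilon-O(s)$. Since $2\epsilon<b$, the assumption and (\ref{rot}) show that joining steps are more than $\ell$ apart. We conclude as in (A).

\smallskip
Next we find $0<\epsilon'<\epsilon<b-a$ and integers $q,\ell$ such that (A) applies to $\epsilon$, (B) applies to $\epsilon'$, and
\begin{equation}\label{gain}
\epsilon-\epsilon'+\frac\beta\ell<\frac{\beta}{2q+1}.
\end{equation}
If $qa\equiv-g\pmod b$ with $g>0$, then $\epsilon=g/(q+3/4)$ satisfies the congruence in (A).

Suppose that $a/b$ is irrational. Choose $q$ for which $0<g<\min(\beta/2,b-a)$. Then $\epsilon<\beta/(2q+1)$. Take $\ell$ so large that $\epsilon+\beta/\ell<\beta/(2q+1)$. Since $ka\notin b\mathbb Z$ for $k\ge1$, (B) applies to every small $\epsilon'>0$.

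Suppose that $a=ig$ and $b=jg$ with coprime integers $i,j$. Then $j\ge3$, because $a<b<2a$. Choose a large $q$ with $qi\equiv-1\pmod j$, and put $q'=q+j$. We have $a+g/q'\in(b/q')\mathbb Z$ and $2g/q'<b/q'$. So, for any given $\ell$, (B) applies to every $\epsilon'$ slightly larger than $g/q'$. Since $0<\epsilon-g/q'=O(q^{-2})$, we obtain (\ref{gain}) by taking first $q$ and then $\ell$ large.

Put $x=b-\epsilon$ and $\theta'=(b-\epsilon')/x$, and fix $t_0\in(a,x)$. Let $f_0$ have the required form. As $\sigma\to0$ and $\int|t-x|f_0(t)\,dt\to0$,
\[
\frac{\Psi(1)}{\lambda_2}\ge x+\frac{\beta}{2q+1}-o(1),\qquad
\frac{\Psi(\theta')}{\lambda_2}\le x+\epsilon-\epsilon'+\frac\beta\ell+o(1).
\]
The lemma follows from (\ref{gain}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{base}]
Take $f_0$ from Lemma \ref{res}. The form of its tail gives $\int_t^\infty|f_0'|\le C_0\int_t^\infty f_0$ for some $C_0$ and all $t$. The same inequality holds for the dilations $n^{-1}f_0(t/n)$, $n\ge1$, and for their mixtures. So, for $0<\eta<1/2$, the density
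\[
f_{\eta,n}(t)=(1-\eta/n)f_0(t)+\eta n^{-2}f_0(t/n)
\]
belongs to $\mathcal D$ and satisfies (i).

Fix a small $\sigma$. Equation (\ref{poisson}) is a linear equation for $(h,d)$. Its coefficients depend linearly and boundedly on $m_0\in L^1$, and it is boundedly invertible by (\ref{doeblin}). So $(h,d)$ is a smooth function of $m_0$. For $f_0$, the map $\theta\mapsto m_0\in L^1$ is of class $C^2$, and the norms of its derivatives do not change when $f_0$ is dilated. Consequently, as $n\to\infty$, the function $\Psi/\lambda_2$ of $f_{\eta,n}$ converges in $C^2[\theta_-,2]$ to
\[
F_\eta(\theta)=(1+\eta)\bar t\,\theta+\beta d_0(\theta).
\]
Here $\bar t$ is the mean of $f_0$, and $d_0$ is its function $d$.

By Sard's theorem applied to $d_0'$, for almost every $\eta$ the critical points of $F_\eta$ are interior and non-degenerate, hence finite in number. The critical value at a critical point $\theta$ has derivative $\bar t\theta$ with respect to $\eta$. These derivatives are distinct, so a small change of $\eta$ makes the critical values distinct. Choose such an $\eta$, small enough that $F_\eta(\theta')<F_\eta(1)$. For large $n$, the function $\Psi_*$ of $f_*=f_{\eta,n}$ has all these properties too. Recall that $\Psi_*(\theta)=\theta$ for $\theta\ge2$.

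By (\ref{thm}), $\Psi_*(\theta_-)<1\le\Psi_*(1)$. Since $\Psi_*(\theta')<\Psi_*(1)$, there is a local maximum with value at least $1$. Let $\theta_0$ be the point of the highest local maximum. A bounded component of $\{\Psi_*\ge\Psi_*(\theta_0)\}$ contains a local maximum, so it equals $\{\theta_0\}$. Let $[\theta_1,\infty)$ be the unbounded component. The point $\theta_1$ is not critical, because critical values are distinct. The first critical point to its right would be a higher local maximum, so there is none. This proves (ii) and (iii).
\end{proof}

\subsection{Dependence on the interarrival density}

Here $\sigma$ is fixed and $\theta\in[\theta_-,2]$. Extend $p$ by zero outside $[0,b]$, and $H$ by zero on $(-\infty,-b]$. The stationary density of $X-W$ is $p_Z(z)=\int m_0(z+w)p(w)\,dw$, and
\[
p(w)=\sum_{j\ge0}p_Z(v_j-w)\one\{0\le w<b_j\}.
\]
So $p$ has jumps only at $w=0,a,b$. Their sizes are
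\[
A_a=-p_Z(0),\qquad A_b=-\sum_{j\ge1}p_Z(v_j),\qquad A_0=-A_a-A_b .
\]
On $(-b,\infty)$, the function $H$ has jumps only at the points $v_j$. Their sizes are
\[
J_0=h(a)-h(0)-1,\qquad J_{v_j}=J_a=h(b)-h(0)\quad(j\ge1).
\]
For $x$ in the discrete set $\Gamma=\{0,a,b\}+\{v_0,v_1,\dots\}$, put
\[
c_x=\sum_{w+v=x}A_wJ_v .
\]
Finally, let $t(x)=(x+\sigma)/\theta$ be the value of $\tau$ for which $X=x$.

\begin{lemma}\label{pert}
For $f\in\mathcal D_M$ we have $d\in C^2[\theta_-,2]$. Let $f_1,f_2\in\mathcal D_M$, and let $\Delta$ denote the value of a quantity for $f_1$ minus its value for $f_2$. Put $\varrho=\int t^2|\Delta f(t)|\,dt$, and compute $c_x$ from the $A_w$ of $f_1$ and the $J_v$ of $f_2$. Then
\begin{gather}
|\Delta A_w|+|\Delta J_v|+|\Delta d|+|\Delta d'|\le C\varrho,\label{p1}\\
\Bigl|\Delta d''-\theta^{-1}\sum_{x\in\Gamma}c_x\,t(x)^2\,\Delta f(t(x))\Bigr|\le C\varrho.\label{p2}
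\end{gather}
If $\Delta f=\Phi''+e$, where $\Phi\in C^2$ has compact support in $(t_0,\infty)$, then also
\begin{equation}\label{p3}
\Bigl|\Delta d-\theta\sum_{x\in\Gamma}c_x\Phi(t(x))\Bigr|\le C(\|\Phi\|_1+\|e\|_1).
\end{equation}
The constant $C$ may depend on $M$, but not on $\theta$, $f_1$, $f_2$ or $\Phi$.
\end{lemma}

\begin{proof}
\emph{Step 1. Two resolvent bounds.} For bounded functions $u,\nu,\phi$ on $[0,b]$,
\begin{align}
u-Pu=\phi+\text{const}\ &\Longrightarrow\ \|u-\phi\|_\infty\le C\bigl(\|\phi\|_1+|{\textstyle\int}u|\bigr),\label{r1}\\
\nu-\nu P=\phi,\ \ {\textstyle\int}\nu=0\ &\Longrightarrow\ \|\nu-\phi\|_\infty\le C\|\phi\|_1.\label{r2}
\end{align}
Indeed, by (\ref{doeblin}), $P$ strictly contracts the oscillation of functions and the $L^1$ norm of signed densities with integral zero. For (\ref{r1}), write $u-\phi=P(u-\phi)+P\phi+\text{const}$ and use $\|P\phi\|_\infty\le C\|\phi\|_1$. For (\ref{r2}), use $\|\nu P\|_\infty\le C\|\nu\|_1\le C\|\phi\|_1$.

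By (\ref{kernel}), the integral of $|\Delta K|$ in either variable is at most $C\varrho$, uniformly in the other variable. Subtracting the equations for $f_1$ and $f_2$, we obtain
\[
\Delta p-(\Delta p)P_1=p_2\,\Delta P,\qquad
\Delta h-P_1\Delta h=\int\Delta m_0(z+\cdot)H_2(z)\,dz-\Delta d .
\]
Hence $\|\Delta p\|_\infty+\|\Delta h\|_\infty\le C\varrho$. The bounds on $\Delta A_w$, $\Delta J_v$ and $\Delta d$ follow.

\smallskip
\emph{Step 2. Derivatives.} In Steps 2 and 3 the densities are smooth and have compact support. Put $m_k(x)=t(x)^kf(t(x))/\theta$ for $k=0,1,2$. With a dot denoting differentiation in $\theta$, we have $\dot m_0=-m_1'$ and $\ddot m_0=m_2''$. For a function $u$ on $[0,b]$, let $\hat u=u\circ\psi$ on $(-b,\infty)$ and $\hat u=0$ elsewhere. The distributional derivatives of $p$ and $H$ are
\[
Dp=\sum_wA_w\delta_w+p'(w)\,dw,\qquad DH=\sum_vJ_v\delta_v-\widehat{h'}(z)\,dz .
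\]
We have omitted the atom of $DH$ at $-b$. It never contributes, because $t(x)<t_0$ for $x\le0$. Differentiating (\ref{poisson}) and $p=pP$, and integrating by parts, we get
\begin{align}
h'-Ph'&=-\sum_vJ_v\,m_0(v+\cdot),&&{\textstyle\int}h'=J_a,\label{hp}\\
p'-p'P&=\sum_wA_wK(w,\cdot),&&{\textstyle\int}p'=0,\label{pp}\\
\dot h-P\dot h&=\chi-\dot d,&&{\textstyle\int}\dot h=0,\label{hd}
\end{align}
where $\chi(w)=\int m_1(z+w)\,DH(dz)$. In particular, $\dot d=\int p\chi$.

Apply (\ref{r1}) and (\ref{r2}) to these three equations in turn. Their right-hand sides are bounded, since $m_k(x)\le C(1+|x|)^{-2}$. Therefore
\begin{equation}\label{b1}
\|h'\|_\infty+\|p'\|_\infty+\|\dot h\|_\infty\le C .
\end{equation}
Now subtract the equations for $f_1$ and $f_2$ as in Step 1, again in turn. Up to additive constants, the resulting right-hand sides have $L^1$ norms at most $C\varrho$. Therefore
\begin{equation}\label{b2}
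\|\Delta h'\|_1+\|\Delta p'\|_1+\|\Delta\chi\|_1+\|\Delta\dot h\|_1\le C\varrho .
\end{equation}
This gives $|\Delta\dot d|\le C\varrho$ and completes (\ref{p1}).

\smallskip
\emph{Step 3. The second derivative.} Differentiate (\ref{poisson}) twice in $\theta$ and integrate against $p$. The terms with $\ddot h$ cancel, and integration by parts gives
\begin{equation}\label{dd}
\ddot d=\int m_2(x)\,(Dp*DH)(dx)+2\int m_1(x)\,\bigl(Dp*\widehat{\dot h}\bigr)(x)\,dx .
\end{equation}
By (\ref{b1}), the measure $Dp*DH$ is the sum of the atoms $A_wJ_v\delta_{w+v}$ and a bounded density, and the function $Dp*\widehat{\dot h}$ is bounded. When $f_1$ is replaced by $f_2$, each of them changes, as a measure, by at most $C\varrho$ in total variation on every unit interval. This follows from Step 1 and (\ref{b2}). Since $m_k(x)\le C(1+|x|)^{-2}$, these changes contribute $O(\varrho)$ to $\Delta\ddot d$.

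The integrals of $\Delta m_k$ against bounded functions are also $O(\varrho)$. What remains is the integral of $\Delta m_2$ against the atoms. By (\ref{p1}), it equals the sum in (\ref{p2}) up to $O(\varrho)$. This proves (\ref{p2}).

The same description of $D^2(p_1*H_2)=Dp_1*DH_2$ shows that, for any $\Phi\in C^2$ with compact support in $(t_0,\infty)$,
\begin{equation}\label{parts}
\Bigl|\int\Phi''(t)\,(p_1*H_2)(\theta t-\sigma)\,dt-\theta\sum_{x\in\Gamma}c_x\Phi(t(x))\Bigr|\le C\|\Phi\|_1 .
\end{equation}

\emph{Step 4. Continuous densities.} Every $f\in\mathcal D_M$ is a uniform limit of smooth, compactly supported densities in $\mathcal D_{2M}$. For pairs of such approximations, $\varrho$ and the sum in (\ref{p2}) tend to zero uniformly in $\theta$, because of the bound $2Mt^{-4}$. So the corresponding functions $d$ form a Cauchy sequence in $C^2$. Step 1 does not use smoothness, and shows that $d$, $p$, $h$ and the jumps converge to those of $f$. Thus $d\in C^2$, and (\ref{p1}), (\ref{p2}) and (\ref{parts}) hold on $\mathcal D_M$.

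Finally, by stationarity for $f_1$ and by (\ref{poisson}) for $f_2$,
\[
\int f_i(t)\,(p_1*H_2)(\theta t-\sigma)\,dt=d_i+\int p_1h_2,\qquad i=1,2 .
\]
Hence $\Delta d=\int\Delta f(t)\,(p_1*H_2)(\theta t-\sigma)\,dt$, which is a form of the perturbation identity of Schweitzer (1968). Together with (\ref{parts}), it gives (\ref{p3}).
\end{proof}

A density can be raised freely but can be lowered only a little. We therefore need a coefficient $c_x$ of a given sign.

\begin{lemma}\label{sign}
For $f_1=f_2=f_*$ and $\theta=\theta_0$, there is $x_*\in\{b,2a\}$ such that $c_{x_*}>0$ and $f_*(t(x_*))>0$.
\end{lemma}

\begin{proof}
Since $\Psi_*'(\theta_0)=0$, we have $d'(\theta_0)\ne0$. As $d\ge0$, it follows that $d(\theta_0)>0$, so $\Pb(X<b)>0$. Hence $t(2a)>t(b)>t_0$, and $f_*$ is positive at both points. By (\ref{doeblin}), $p$ is bounded below on $[0,b)$. So $A_a=-\int m_0p<0$ and $A_b=-p(b-)<0$.

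Equation (\ref{hp}) holds for $f_*$, because $f_*'$ is integrable. Integrating it against $p$ gives $\sum_vJ_vp_Z(v)=0$, that is,
\[
A_aJ_0+A_bJ_a=0 .
\]
So $J_0$ and $J_a$ either have opposite signs or both vanish. If both vanish, then $h'=Ph'$, and $h'$ is constant. Since $h(b)=h(0)$, $h$ is then constant, and $J_0=-1$, a contradiction.

As $a<b<2a$, the points $b=b+0$ and $2a=a+a$ have no other representation in the form $w+v$. Hence $c_b=A_bJ_0$ and $c_{2a}=A_aJ_a$, and these have opposite signs.
\end{proof}

The last lemma restores the moments after a local change of the density. It is a version of the classical example of Stieltjes (1894).

\begin{lemma}\label{mom}
For $t<T\le y$, put $s=(y-T)^{1/4}/\sqrt2$ and
\[
\Pi(t,y)=\frac{\exp((T-t)^{1/4})\,e^{-s}\sin s}{\pi(y-t)} .
\]
Then $\int_T^\infty y^n\,\Pi(t,y)\,dy=t^n$ for all integers $n\ge0$.
\end{lemma}

\begin{proof}
With the principal branch, $F(z)=\exp(-(T-z)^{1/4})$ is analytic off $[T,\infty)$, and $|F(z)|\le\exp(-|T-z|^{1/4}/\sqrt2)$. Its boundary values on the cut are $F(y\pm i0)=e^{-s\pm is}$. Apply Cauchy's formula to $z^nF(z)$ at the point $t$, and collapse the contour onto the cut.
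\end{proof}

\subsection{Proof of Proposition \ref{shape}}

Take $x_*$ and $c_*=c_{x_*}$ from Lemma \ref{sign}, and put
\[
t_*=\frac{x_*+\sigma}{\theta_0},\qquad c=\lambda_2\beta\theta_0c_*>0,\qquad\kappa=-\tfrac12\Psi_*''(\theta_0)>0 .
\]
Below, $\|\cdot\|$ is the $C^2$ norm. We work with speeds $\theta=\theta_0+\delta y$, where $\delta$ is small. All other constants are chosen before $\delta$, and none of them depends on $G$ or $G'$.

\medskip
\noindent\emph{Step 1. A flat profile.} Choose $\eta_0>0$ with $2\eta_0c^{-1}(\theta_0/t_*)^2<f_*(t_*)/2$. For $L$ large, there is an even function $B\in C^2$, supported in $[-L,L]$, with
\[
B''=2\kappa\ \text{ on }[-1,1],\qquad-\eta_0\le B''<2\kappa\ \text{ elsewhere}.
\]
To obtain it, take an even continuous $B''$ with these bounds and with integral zero, and integrate twice. The function
\[
\varphi_0(y)=B(y)-B(0)-\kappa y^2
\]
vanishes on $[-1,1]$. For $|y|>1$ it is negative and decreasing in $|y|$.

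Let $\mathcal E$ be a bounded linear operator that extends functions in $C^2[-L,L]$ to $C^2$ functions supported in $[-L-1,L+1]$. Choose $\eta>0$ with $\eta\|\mathcal E\|\le\min(\eta_0,|\varphi_0(L)|/2)$, and put
\[
\mathcal U=\{0\}\cup\{B+\mathcal Ev:\ v\in C^2[-L,L],\ \|v\|\le\eta\}.
\]
This set is bounded in $C^2$, and $u''\ge-2\eta_0$ for all $u\in\mathcal U$.

\medskip
\noindent\emph{Step 2. The densities.} Let $T=t_*+1$. For $u\in C^2$ supported in $[-L-1,L+1]$, define on $(0,\infty)$
\[
\Phi_u(t)=\frac{\delta^2}{c}\,u\Bigl(\frac{(x_*+\sigma)/t-\theta_0}{\delta}\Bigr),\qquad
e_u(t)=-\one\{t\ge T\}\int\Phi_u''(r)\,\Pi(r,t)\,dr,
\]
and put $f_u=f_*+\Phi_u''+e_u$. The support of $\Phi_u$ lies within $O(\delta)$ of $t_*$. We have
\begin{equation}\label{Phi}
\Phi_u''=c^{-1}(\theta_0/t_*)^2u''+O(\delta\|u\|),\quad
\|\Phi_u''\|_1\le C\delta\|u\|,\quad\|\Phi_u\|_1\le C\delta^3\|u\|,
\end{equation}
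where $u''$ has the same argument as $u$ in the definition of $\Phi_u$. Two integrations by parts give, for $t\ge T$,
\begin{equation}\label{tail}
|e_u(t)|\le C\delta^3\|u\|\exp\bigl(-(t-T)^{1/4}/\sqrt2\bigr)\le C\delta^3\|u\|f_*(t).
\end{equation}
The last inequality uses $f_*\ge f_0/2$ and the form of the tail of $f_0$.

The function $f_u$ is continuous. By Lemma \ref{mom}, it has the same integral and the same moments as $f_*$. For small $\delta$ and all $u\in\mathcal U$, the choice of $\eta_0$ gives $f_u\ge f_*/2$, and the $f_u$ belong to one class $\mathcal D_M$ that does not depend on $\delta$. Also $\int_t^\infty|f_u-f_*|\le C\delta\int_t^\infty f_*$ for all $t$. So every such $f_u$ satisfies (i). Let $\Psi_u$ be its function $\Psi$.

\medskip
\noindent\emph{Step 3. The response to $u$.} For $u\in\mathcal U$ and $|y|\le L+1$, put
\[
\mathcal N(u)(y)=\delta^{-2}(\Psi_u-\Psi_*)(\theta_0+\delta y)-u(y).
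\]
Then $\mathcal N(0)=0$. We claim that, as $\delta\to0$,
\begin{equation}\label{lip}
\|\mathcal N(u_1)-\mathcal N(u_2)\|\le o(1)\,\|u_1-u_2\|\quad\text{uniformly in }u_1,u_2\in\mathcal U .
\end{equation}
Put $u=u_1-u_2$, and apply Lemma \ref{pert} to $f_{u_1}$ and $f_{u_2}$ at $\theta=\theta_0+\delta y$. These densities have the same mean, so $\Delta\Psi=\lambda_2\beta\Delta d$. By (\ref{Phi}) and (\ref{tail}), $\varrho\le C\delta\|u\|$, and $e_u$ contributes $O(\delta^3\|u\|)$ to the sum in (\ref{p2}).

Since $\Gamma$ is discrete, $x_*$ is its only point for which $t(x)$ can lie in the support of $\Phi_u$. At that point $\Phi_u(t(x_*))=\delta^2u(y)/c$. The coefficient $c_{x_*}$ equals $c_*+o(1)$, by (\ref{p1}) and the continuity in $\theta$ of the jumps for $f_*$. Therefore (\ref{p3}) and (\ref{p2}) give, respectively,
\[
\delta^{-2}\Delta\Psi(\theta)=u(y)+o(1)\|u\|,\qquad\Delta\Psi''(\theta)=u''(y)+o(1)\|u\| .
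\]
These bound $\mathcal N(u_1)-\mathcal N(u_2)$ and its second derivative. The bound on the first derivative follows by interpolation, and (\ref{lip}) is proved.

\medskip
\noindent\emph{Step 4. A fixed point.} Put
\[
\Theta=\Psi_*(\theta_0)+\delta^2B(0),\qquad I=(\theta_0-\delta,\theta_0+\delta).
\]
The Taylor remainder $g_\delta(y)=\delta^{-2}(\Psi_*(\theta_0+\delta y)-\Psi_*(\theta_0))+\kappa y^2$ tends to zero in $C^2[-L-1,L+1]$. For $u=B+\mathcal Ev$ and $|y|\le L+1$,
\begin{equation}\label{key}
\delta^{-2}\bigl(\Psi_u(\theta_0+\delta y)-\Theta\bigr)=\bigl(\varphi_0+\mathcal Ev+g_\delta+\mathcal N(u)\bigr)(y).
\end{equation}
By (\ref{lip}), for small $\delta$ and for every $\varphi\in C^2[-L,L]$ with $\|\varphi\|\le\eta/2$, the map
\[
v\mapsto\bigl(\varphi-g_\delta-\mathcal N(B+\mathcal Ev)\bigr)\big|_{[-L,L]}
\]
is a contraction of the ball $\|v\|\le\eta$. At its fixed point, the right-hand side of (\ref{key}) equals $\varphi_0+\varphi$ on $[-L,L]$.

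Every open subset of the line is the set where some smooth non-negative function is positive. So we can choose $\varphi$, with $\|\varphi\|\le\eta/2$, to be positive when $\theta_0+\delta y\in G$, negative when $\theta_0+\delta y\in G'$, and zero otherwise. Let $f=f_u$ correspond to the fixed point. For $|y|\le L$, the difference $\Psi_u-\Theta$ is then positive exactly on $G$. Within $I$, it is negative exactly on $G'$.

\medskip
\noindent\emph{Step 5. The other speeds.} The estimates in this step are uniform in $v$. For $L\le|y|\le L+1$, the right-hand side of (\ref{key}) is at most $\varphi_0(L)/2+o(1)$, which is negative.

Fix a small open interval $\mathcal O\ni\theta_0$, on which $\Psi_*''<0$ and on which the points $t(x)$, $x\in\Gamma\setminus\{x_*\}$, stay away from $t_*$. Let $\theta\in\mathcal O$ and $|\theta-\theta_0|\ge(L+1)\delta$. Then the sum in (\ref{p3}) vanishes, so $\Psi_u(\theta)=\Psi_*(\theta)+O(\delta^3)$. Since $\Psi_*$ is monotone on each side of $\theta_0$ in $\mathcal O$,
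\[
\Psi_u(\theta)-\Theta\le\delta^2\bigl(\varphi_0(L+1)+o(1)\bigr)<0 .
\]

By Proposition \ref{base}, there is $\theta_2\in(\sup\mathcal O,\theta_1)$ such that $\Psi_*'$ has a positive lower bound on $[\theta_2,\infty)$, and $\Psi_*(\theta_0)-\Psi_*$ has a positive lower bound on $[\theta_-,\theta_2]\setminus\mathcal O$. By (\ref{p1}), $\Psi_u-\Psi_*$ is $O(\delta)$ in $C^1$, and it vanishes for $\theta\ge2$. Hence, for small $\delta$, $\Psi_u-\Theta$ is negative on $[\theta_-,\theta_2]\setminus\mathcal O$. On $[\theta_2,\infty)$ it is strictly increasing and has exactly one zero, which we call $\theta_+$.

None of the restrictions on $\delta$ involves $G$ or $G'$. Fixing $\delta$ small, we obtain (ii) and $|\Theta-\Psi_*(\theta_0)|<\varepsilon$. \qed

\section{Discussion and an example}\label{s5}

The interval $I$ in Theorem \ref{main} may be very short, and we have no estimate of its length. The loss of stability itself can occur over a substantial range of speeds.

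\begin{example}
Let $l_2\ge2$, $\zeta=1$, $\zeta^*=0.07$ and $\alpha=1.25$. Let $f$ have the form of $f_0$ in Proposition \ref{base}, with $t_0=1.01$. If $\E|\tau-1.03|$ is small enough, and then $\sigma$ is small enough, the system is stable at speed $1$ and transient at speed $1.1$.
\end{example}

Indeed, in the limit $a=1$, $b=1.07$, $\beta=0.465$ and $\Theta=1.120\ldots$ At speed $1$, claim (A) in the proof of Lemma \ref{res} applies with $q=1$ and $\epsilon=0.04$. It gives $\liminf\Psi(1)\ge1+0.465/3.09>1.15$. At speed $1.1$ we have $d\le\Pb(X\le b)\to0$, so $\Psi(1.1)\to1.1$. As in the proof of Theorem \ref{main}, $\gamma<1$ for small $\sigma$, and Lemma \ref{crit} applies.

In the other direction, a large enough acceleration is always safe. This is a direct consequence of the bounds of Chernova et al.\ (2012), and holds for the general distributions allowed there.

\begin{proposition}\label{safe}
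If the system is stable at speed $\theta$, then it is stable at every speed not less than $2l_2\theta/(l_2+1)$.
\end{proposition}

\begin{proof}
Let $k\in\{1,3\}$ and $z=\beta\min(\lambda_2,\alpha_k)$. Then $z\le r_k$, and (\ref{nec}) gives $\theta>r_k+z/l_2$. Hence
\[
r_k+z\le\frac{2l_2}{l_2+1}\Bigl(r_k+\frac z{l_2}\Bigr)<\frac{2l_2}{l_2+1}\,\theta,
\]
and (\ref{suff}) holds at the new speed.
\end{proof}

Thus doubling the speed never destroys stability. For $l_2=1$ no increase does, so the assumption $l_2\ge2$ in Theorem \ref{main} is necessary.

We do not know the best factor in Proposition \ref{safe} when $l_2\ge2$. Nor do we know whether Theorem \ref{main} remains true for large service times, or whether a critical speed always exists when the input to queue 2 is Poisson.

\end{document}
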